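\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Complete solution of two-sided tropical inequalities\\ by a family of Kleene stars of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We consider a system $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ of $m$ inequalities in $n$ unknowns over a linearly ordered idempotent semifield. A theorem of Krivulin represents its regular solutions as a union of sets, each generated by one Kleene star. For fixed $n\geq3$, this representation can require $\Theta(m^{n-1})$ sets even after all redundant ones are discarded. We propose a finer sparsification of the matrix $\bm{B}$ that gives all regular solutions with at most $(n-1)!\binom{m+k+1}{k}$ Kleene stars, where $k=\lfloor(n-1)/2\rfloor$. We prove that the exponent $k$ of $m$ cannot be lowered by any choice of Kleene stars, or, in $(\max,+)$-algebra, by any choice of convex sets. No genericity is assumed. For fixed $n$, the family is constructed in $O(m^{k+1})$ operations.
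\end{abstract}

\section{Introduction}

Two-sided inequalities $\bm{A}\bm{x}\leq\bm{B}\bm{x}$, where $\bm{A}$ and $\bm{B}$ are $m\times n$ matrices over a tropical semifield, define the tropical polyhedral cones. Deciding their solvability is equivalent to solving mean payoff games \cite{AGG12}, for which a quasi-polynomial algorithm is given in the recent preprint \cite{OAI26}. Describing all solutions is a different task, where the first obstacle is the size of the answer.

Complete solutions come in two forms. The first is a list of generators of the cone, which can be found by elimination \cite{BH84,AGG13}. Allamigeon, Gaubert and Katz \cite{AGK11} bounded the length of a minimal list by means of McMullen's upper bound theorem. For fixed $n$, their bound is $O(m^{k})$, where here and throughout
\begin{equation*}
k=\lfloor(n-1)/2\rfloor.
\end{equation*}

The second form is a union of solution sets of inequalities $\bm{H}\bm{x}\leq\bm{x}$. Each such set has both an explicit parametrization $\bm{x}=\bm{H}^{\ast}\bm{u}$ by a Kleene star with only $n$ parameters, and a description by bounds on the ratios of pairs of unknowns. Decompositions of this kind are studied by Truffet \cite{Tru10} and, for $m=2$, by Sergeev and Wagneur \cite{SW11}. Lorenzo and de la Puente \cite{LP11} obtain one for two-sided equations, with a bound on the number of sets that is exponential in $m$. The main theorem of Krivulin \cite{Kri20} solves the general inequality by a family whose members correspond to the ways of keeping one entry in each row of $\bm{B}$, so that up to $n^{m}$ sparse matrices are candidates.

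The members of the last family are cells of an arrangement of tropical hyperplanes. It therefore follows from the work of Develin and Sturmfels \cite{DS04} (see also \cite{DJS12}) that $\binom{m+n-1}{m}$ of them suffice, which is $O(m^{n-1})$ for fixed $n$. To our knowledge, no better general bound on the number of Kleene stars is available. The bound of \cite{AGK11} does not supply one, since it does not say how to arrange the generators into few groups of $n$ that account for all solutions. The exponent $k$ is known in the special case when $\bm{A}$ has a single nonzero column, where the problem amounts to decomposing the complement of a union of orthants (see, e.g., \cite{KRSV08}).

In this paper, we determine the order of the number of Kleene stars in the general case. We let the entry kept in a row of $\bm{B}$ depend on the term of the left-hand side that it has to dominate, and show that $O(m^{k})$ of the resulting sparse matrices give all regular solutions (Theorem~\ref{T-main}). No family of Kleene stars achieves a smaller exponent (Theorem~\ref{T-lower}). Moreover, the new sparsification is needed: the exponent stays at $n-1$ under any pruning of the family of \cite{Kri20}, and can exceed $k$ as long as one entry is kept per row of $\bm{B}$ (Theorem~\ref{T-rows}).

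The proof relies on several known tools. These are the lifting of tropical polyhedra to an ordered field \cite{DY07}, a lexicographic perturbation of the kind used in \cite{ABGJ14}, the application of McMullen's theorem to a lift \cite{AGK11}, and the pulling triangulation of a polytope \cite{DRS10}. The step that connects them to our problem is that a single sparse matrix serves for a whole simplex of the triangulation.

Section~\ref{S-prelim} fixes the notation, and Section~\ref{S-problem} states the problem and introduces the sparsification. The main result is proved in Section~\ref{S-main}, and its optimality in Section~\ref{S-lower}. Section~\ref{S-comp} describes the computational procedure, and Section~\ref{S-ex} contains examples.

\section{Preliminary definitions and results}
\label{S-prelim}

We mostly keep to the notation of \cite{Kri20}. A general reference is \cite{But10}.

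\subsection{Semifield, matrices and vectors}

Let $(\mathbb{X},\oplus,\otimes,\zero,\one)$ be a linearly ordered idempotent semifield. This means that $\mathbb{X}\setminus\{\zero\}$ is a linearly ordered Abelian group under $\otimes$, the element $\zero$ is absorbing and least, and $\oplus$ is the maximum. The sign $\otimes$ is not written. We assume that $\mathbb{X}\ne\{\zero,\one\}$. The main example is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$.

Matrix operations are defined by the usual formulas in terms of $\oplus$ and $\otimes$, and matrices are compared entrywise. A vector is \textit{regular}, written $\bm{x}>\bm{0}$, if it has no entry $\zero$. A matrix is \textit{row-regular} if each row has at least one nonzero entry, and \textit{strictly row-monomial} if each row has exactly one. The matrix $\bm{G}^{-}$ is obtained by transposing $\bm{G}$ and inverting its nonzero entries. For a strictly row-monomial $\bm{G}$, dividing each scalar inequality by its coefficient shows that
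\begin{equation}
\bm{y}\leq\bm{G}\bm{x}
\quad\Longleftrightarrow\quad
\bm{G}^{-}\bm{y}\leq\bm{x}.
\label{E-res}
\end{equation}

\subsection{Kleene star}

For $\bm{H}\in\mathbb{X}^{n\times n}$, put
\begin{gather*}
\Tr(\bm{H})=\operatorname{tr}\bm{H}\oplus\cdots\oplus\operatorname{tr}\bm{H}^{n},
\qquad
\bm{H}^{\ast}=\bm{I}\oplus\bm{H}\oplus\cdots\oplus\bm{H}^{n-1},
\\
K(\bm{H})=\{\bm{x}>\bm{0}:\ \bm{H}\bm{x}\leq\bm{x}\}.
\end{gather*}
We call $K(\bm{H})$ a \textit{star set} in view of the following standard fact (see, e.g., \cite{Kri15}).

\begin{lemma}
\label{L-star}
The set $K(\bm{H})$ is nonempty if and only if $\Tr(\bm{H})\leq\one$. In this case, it consists of the vectors $\bm{H}^{\ast}\bm{u}$ with $\bm{u}>\bm{0}$.
\end{lemma}

A star set is closed under multiplication by nonzero scalars. It is also closed under the entrywise minimum, because $\bm{H}\min(\bm{x},\bm{y})\leq\min(\bm{H}\bm{x},\bm{H}\bm{y})$.

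\subsection{Polytopes over an ordered field}

The elementary theory of vertices, edges and faces of polytopes holds over every ordered field. We also need the upper bound theorem of McMullen \cite{McM70} in its dual form.

\begin{theorem}
\label{T-UBT}
Let $n\geq2$ and $k'=\lfloor(n-2)/2\rfloor$. The number of vertices of a polytope of dimension $n-1$ with at most $m+n$ facets does not exceed
\begin{equation*}
\binom{m+k+1}{k}+\binom{m+k'+1}{k'}
\leq
2\binom{m+k+1}{k}.
\end{equation*}
\end{theorem}

For given $m$ and $n$, this is a first-order statement about the coefficients of the defining inequalities. By Tarski's principle it holds over every real closed field. It then holds over every ordered field, since passing to the real closure does not change the vertices.

\section{Two-sided inequality and its sparsification}
\label{S-problem}

Given $\bm{A}=(a_{rj})$ and $\bm{B}=(b_{rj})$ in $\mathbb{X}^{m\times n}$, we seek all regular solutions of
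\begin{equation}
\bm{A}\bm{x}\leq\bm{B}\bm{x}.
\label{I-main}
\end{equation}

The regular solutions do not change if $a_{rj}$ is replaced by $\zero$ whenever $a_{rj}\leq b_{rj}$, and $b_{rj}$ by $\zero$ whenever $a_{rj}>b_{rj}$ \cite{Kri20}. The matrices are then \textit{refined}: at least one of $a_{rj}$ and $b_{rj}$ is $\zero$ for all $r$ and $j$. A scalar inequality with zero left-hand side can be deleted, and if a zero row remains in $\bm{B}$ after that, there is no regular solution. Hence it suffices to treat refined row-regular matrices, for which necessarily $n\geq2$.

The result to be improved can be stated as follows.

\begin{theorem}[Krivulin \cite{Kri20}]
\label{T-Kri}
For refined row-regular $\bm{A}$ and $\bm{B}$, the set of regular solutions of \eqref{I-main} is the union of the sets $K(\bm{G}^{-}(\bm{A}\oplus\bm{B}))$, where $\bm{G}$ runs over all matrices obtained from $\bm{B}$ by keeping one nonzero entry in each row and replacing the rest by $\zero$.
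\end{theorem}

Before sparsifying, we split each scalar inequality into inequalities with one term on the left, as is done in the reduction to max-atoms \cite{BNR08}. Let
\begin{equation*}
E=\{(r,i):\ a_{ri}\ne\zero\}.
\end{equation*}
Define matrices $\widetilde{\bm{A}}$ and $\widetilde{\bm{B}}$ with $n$ columns and with rows indexed by $E$. Row $(r,i)$ of $\widetilde{\bm{A}}$ has $a_{ri}$ in column $i$ and $\zero$ elsewhere. Row $(r,i)$ of $\widetilde{\bm{B}}$ is a copy of row $r$ of $\bm{B}$. Then \eqref{I-main} is equivalent to $\widetilde{\bm{A}}\bm{x}\leq\widetilde{\bm{B}}\bm{x}$.

A \textit{selector} is a strictly row-monomial matrix $\bm{G}$ obtained from $\widetilde{\bm{B}}$ by keeping one nonzero entry in each row. We say that $\bm{G}$ \textit{serves} a regular vector $\bm{x}$ if $\widetilde{\bm{A}}\bm{x}\leq\bm{G}\bm{x}$. In scalar form, this means that $a_{ri}x_{i}\leq b_{rj}x_{j}$ whenever $b_{rj}$ is the entry kept in row $(r,i)$.

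\begin{lemma}
\label{L-serve}
The vectors served by a selector $\bm{G}$ form the star set $K(\bm{G}^{-}\widetilde{\bm{A}})$, and all of them satisfy \eqref{I-main}.
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{E-res}, and the second from $\bm{G}\leq\widetilde{\bm{B}}$.
\end{proof}

\section{Complete solution using few sparse matrices}
\label{S-main}

Our main result is the next theorem. Note that $m$ is the number of rows before splitting.

\begin{theorem}
\label{T-main}
Let $\bm{A},\bm{B}\in\mathbb{X}^{m\times n}$ be refined row-regular matrices, and let $k=\lfloor(n-1)/2\rfloor$. There is a set $\mathcal{G}$ of selectors, each with $\Tr(\bm{G}^{-}\widetilde{\bm{A}})\leq\one$, such that
\begin{equation}
|\mathcal{G}|
\leq
\min\left\{(n-1)!\binom{m+k+1}{k},\ \binom{m+n-1}{m}\right\}
\label{I-bound}
\end{equation}
and the regular solutions of \eqref{I-main} are exactly the vectors
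\begin{equation*}
\bm{x}=(\bm{G}^{-}\widetilde{\bm{A}})^{\ast}\bm{u},
\qquad
\bm{G}\in\mathcal{G},
\qquad
\bm{u}>\bm{0}.
\end{equation*}
\end{theorem}

The first bound in \eqref{I-bound} is the new one. The second is the cell count of \cite{DS04,DJS12}. We include it, with a short proof that allows ties and zero entries, because it turns out to be asymptotically exact when $m$ is small.

The proof of the first bound has three steps. We lift the inequality to a simple polytope, cover the polytope by simplices, and attach a selector to each simplex.

\subsection{Lifting to a simple polytope}

Consider the group $\mathbb{Z}\times(\mathbb{X}\setminus\{\zero\})\times\mathbb{Z}$ with the lexicographic order and the product $(p,\alpha,e)(p',\alpha',e')=(p+p',\alpha\alpha',e+e')$. Adjoining $\zero$ turns it into a linearly ordered idempotent semifield $\mathbb{Y}$. The first component will be used to remove zero entries, and the third to break ties. Put
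\begin{equation*}
e_{rj}=nr(m+1)^{j-1},
\qquad
L=n(m+1)^{n},
\end{equation*}
and define elements of $\mathbb{Y}$ by
\begin{equation*}
c_{rj}
=
\begin{cases}
(0,a_{rj},e_{rj}), & \text{if $a_{rj}\ne\zero$};
\\
(0,b_{rj},e_{rj}+L), & \text{if $b_{rj}\ne\zero$};
\\
(-1,\one,e_{rj}), & \text{if $a_{rj}=b_{rj}=\zero$}.
\end{cases}
\end{equation*}
The cases are exclusive because the matrices are refined. With a regular vector $\bm{x}\in\mathbb{X}^{n}$ we associate the vector $\widehat{\bm{x}}\in\mathbb{Y}^{n}$ with entries
\begin{equation*}
\widehat{x}_{j}=(0,x_{j},j),
\qquad
j=1,\ldots,n.
\end{equation*}
Observe that the third components of all $c_{rj}$ are divisible by $n$, whereas those of $\widehat{x}_{1},\ldots,\widehat{x}_{n}$ are distinct modulo $n$.

Next, take the ring of finite formal sums $\sum_{g}\beta_{g}t^{g}$ with real coefficients $\beta_{g}$ and exponents $g\in\mathbb{Y}\setminus\{\zero\}$, where $t^{g}t^{h}=t^{gh}$. The degree of a nonzero sum is its largest exponent with a nonzero coefficient, and the sum is positive if that coefficient is positive. Leading terms multiply, so the ring is an ordered integral domain. Let $\mathbb{F}$ be its ordered field of fractions. The degree extends to a multiplicative map $\deg:\mathbb{F}\to\mathbb{Y}$ with $\deg0=\zero$, which we apply to vectors entrywise. Positive leading terms cannot cancel, and hence, for $\varphi,\psi\geq0$,
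\begin{equation}
\deg(\varphi+\psi)=\deg\varphi\oplus\deg\psi,
\qquad
\varphi\leq\psi\ \Longrightarrow\ \deg\varphi\leq\deg\psi.
\label{E-deg}
\end{equation}
All matrix operations over $\mathbb{F}$ are the conventional ones.

Let $\bm{N}$ be the matrix over $\mathbb{F}$ with rows $\bm{N}_{1},\ldots,\bm{N}_{n+m}$ defined as follows. The first $n$ rows form the identity matrix. Entry $j$ of $\bm{N}_{n+r}$ is $-t^{c_{rj}}$ if $a_{rj}\ne\zero$, and $t^{c_{rj}}$ otherwise. Define a cone and a polytope by
\begin{equation*}
C=\{\bm{\xi}\in\mathbb{F}^{n}:\ \bm{N}\bm{\xi}\geq0\},
\qquad
P=\{\bm{\xi}\in C:\ \xi_{1}+\cdots+\xi_{n}=1\}.
\end{equation*}

\begin{lemma}
\label{L-lift}
The lift has the following properties.
\begin{enumerate}[(i)]
\item
Any $n$ rows of $\bm{N}$ are linearly independent.
\item
If $\bm{x}$ is a regular solution of \eqref{I-main}, then $\widehat{\bm{x}}=\deg\bm{\xi}$ for some $\bm{\xi}\in C$.
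\item
If $\bm{\xi}\in C$ and $\bm{w}=\deg\bm{\xi}$, then for each $(r,i)\in E$ there is an index $j$ such that $a_{rj}=\zero$ and $c_{ri}w_{i}\leq c_{rj}w_{j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Up to sign, the determinant of $n$ rows is $1$ or a minor of the last $m$ rows. Let this minor have columns $J$ and rows $n+r$ with $r\in R$. Its expansion has one term $\pm t^{g}$ for each bijection $\rho:J\to R$, where $g$ is the product of $c_{\rho(j)j}$ over $j\in J$. The remainder of the third component of $g$ modulo $L$ is
\begin{equation*}
n\sum_{j\in J}\rho(j)(m+1)^{j-1}.
\end{equation*}
By uniqueness of expansions in base $m+1$, this number determines $\rho$. Thus the terms have distinct exponents, and the minor is nonzero.

(ii) Put $\xi_{j}=t^{\widehat{x}_{j}}>0$ and fix a row $r$. Choose $j$ to maximize $b_{rj}x_{j}$, so that $b_{rj}\ne\zero$. For every $i$ with $a_{ri}\ne\zero$, we have $a_{ri}x_{i}\leq b_{rj}x_{j}$ and $e_{ri}+i\leq L<e_{rj}+L+j$. Therefore $c_{ri}\widehat{x}_{i}<c_{rj}\widehat{x}_{j}$. One positive term of $\bm{N}_{n+r}\bm{\xi}$ thus has a larger degree than all negative terms, which gives $\bm{N}_{n+r}\bm{\xi}>0$.

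(iii) Since $\bm{\xi}\geq0$ and $\bm{N}_{n+r}\bm{\xi}\geq0$, the element $t^{c_{ri}}\xi_{i}$ is at most the sum of $t^{c_{rj}}\xi_{j}$ over all $j$ with $a_{rj}=\zero$. It remains to apply \eqref{E-deg}.
\end{proof}

If $P$ is empty, then \eqref{I-main} has no regular solution by (ii). Suppose that $P$ is nonempty. At a vertex $\bm{v}$, at least $n-1$ of the equalities $\bm{N}_{q}\bm{v}=0$ hold, and by (i) no more than $n-1$ do. Hence $P$ is a simple polytope of dimension $n-1$. We call the set of these $n-1$ indices $q$ the \textit{basis} of $\bm{v}$. A basis determines its vertex. Any $n-2$ indices from a basis define an edge, and so belong to exactly two bases. By Theorem~\ref{T-UBT}, there are at most $2\binom{m+k+1}{k}$ bases.

\subsection{Covering by simplices}

We recall the pulling construction in the form needed here. Fix a linear order on the bases. For a set $I$ contained in some basis, let $\bm{v}(I)$ be the vertex of the first basis that contains $I$.

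A \textit{flag} is a sequence $(q_{1},\ldots,q_{n-1})$ that lists the elements of a basis in some order. Its vertices are
\begin{equation*}
\bm{v}_{l}=\bm{v}(I_{l}),
\qquad
I_{l}=\{q_{1},\ldots,q_{l}\},
\qquad
l=0,\ldots,n-1,
\end{equation*}
where $I_{0}=\emptyset$. The flag is \textit{proper} if these $n$ vertices are distinct.

\begin{lemma}
\label{L-flags}
Let $P$ be nonempty. Then there are at most $(n-1)!\binom{m+k+1}{k}$ proper flags, and each $\bm{\xi}\in C$ is a nonnegative linear combination of the vertices of some flag.
\end{lemma}
\begin{proof}
There are at most $2(n-1)!\binom{m+k+1}{k}$ flags. They fall into pairs that share $q_{1},\ldots,q_{n-2}$ and end at the two vertices of the edge defined by $I_{n-2}$. One of these vertices is $\bm{v}(I_{n-2})$, so at most one flag in each pair is proper.

Given $\bm{\xi}\in C$, we construct sets $I_{l}$, each contained in a basis, and vectors $\bm{\eta}_{l}\in C$ with $\bm{N}_{q}\bm{\eta}_{l}=0$ for all $q\in I_{l}$. Start with $I_{0}=\emptyset$ and $\bm{\eta}_{0}=\bm{\xi}$. For $l\leq n-2$, put $\bm{v}_{l}=\bm{v}(I_{l})$ and
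\begin{equation*}
\lambda_{l}=\min\left\{\frac{\bm{N}_{q}\bm{\eta}_{l}}{\bm{N}_{q}\bm{v}_{l}}:\ \bm{N}_{q}\bm{v}_{l}>0\right\}\geq0,
\qquad
\bm{\eta}_{l+1}=\bm{\eta}_{l}-\lambda_{l}\bm{v}_{l}.
\end{equation*}
The minimum is over a nonempty set since $\bm{v}_{l}$ has a positive entry, and an index $q$ that attains it lies outside $I_{l}$. The vector $\bm{\eta}_{l+1}$ belongs to $C$ and is annihilated by the rows with indices in $I_{l}\cup\{q\}$.

If $\bm{\eta}_{l+1}\ne0$, take $q_{l+1}=q$. The face of $P$ defined by $I_{l+1}$ contains a multiple of $\bm{\eta}_{l+1}$. Hence it has a vertex, whose basis contains $I_{l+1}$. If $\bm{\eta}_{l+1}=0$, take as $q_{l+1}$ any index outside $I_{l}$ from a basis containing $I_{l}$.

At the end, $I_{n-1}$ is a basis, and so $\bm{\eta}_{n-1}=\lambda_{n-1}\bm{v}_{n-1}$ with $\lambda_{n-1}\geq0$. Altogether, $\bm{\xi}=\lambda_{0}\bm{v}_{0}+\cdots+\lambda_{n-1}\bm{v}_{n-1}$.
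\end{proof}

\subsection{Sparse matrix of a simplex}

Let a flag have vertices $\bm{v}_{0},\ldots,\bm{v}_{n-1}$, and denote the entries of $\bm{w}_{l}=\deg\bm{v}_{l}$ by $w_{l1},\ldots,w_{ln}$. We attach a selector to the flag by two rules, in which ties are resolved in any fixed way.
\begin{enumerate}[(a)]
\item
Choose a bijection $\pi:\{1,\ldots,n\}\to\{0,\ldots,n-1\}$ that maximizes the product $w_{\pi(1)1}\cdots w_{\pi(n)n}$.
\item
In row $(r,i)$ of $\widetilde{\bm{B}}$, keep the nonzero entry $b_{rj}$ for which $c_{rj}w_{\pi(i)j}$ is largest.
\end{enumerate}
Thus every unknown $x_{i}$ is assigned its own vertex, which decides how the terms $a_{ri}x_{i}$ are dominated. This is the reason for splitting the rows. The uniqueness argument in the next proof is familiar from the theory of strongly regular matrices \cite{But10}.

\begin{lemma}
\label{L-key}
Every regular solution of \eqref{I-main} is served by the selector of a proper flag.
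\end{lemma}
\begin{proof}
Let $\bm{x}$ be a regular solution. By Lemmas~\ref{L-lift}(ii) and~\ref{L-flags}, $\widehat{\bm{x}}$ is the degree of a combination $\lambda_{0}\bm{v}_{0}+\cdots+\lambda_{n-1}\bm{v}_{n-1}$ of the vertices of a flag, with all $\lambda_{l}\geq0$. Putting $\theta_{l}=\deg\lambda_{l}$ and using \eqref{E-deg}, we obtain
\begin{equation}
\widehat{\bm{x}}=\theta_{0}\bm{w}_{0}\oplus\cdots\oplus\theta_{n-1}\bm{w}_{n-1}.
\label{E-comb}
\end{equation}

We first show that rule (a) identifies the term of \eqref{E-comb} that attains each entry of $\widehat{\bm{x}}$. By Cramer's rule, an entry of a vertex is a ratio of two polynomials in the elements $t^{c_{rj}}$. Hence the third component of every nonzero $w_{li}$ is divisible by $n$. If $\theta_{l}w_{li}=\widehat{x}_{i}$, then the third component of $\theta_{l}$ is congruent to $i$ modulo $n$. It follows that each of the $n$ terms in \eqref{E-comb} attains at most one of the $n$ entries. Since every entry is attained, all $\theta_{l}$ are nonzero, and there is a bijection $\pi$ such that
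\begin{equation*}
\theta_{\pi(i)}w_{\pi(i)i}=\widehat{x}_{i},
\qquad
\theta_{l}w_{li}<\widehat{x}_{i}
\quad\text{for $l\ne\pi(i)$}.
\end{equation*}
For any other bijection $\pi'$, multiplying over $i$ yields
\begin{equation*}
w_{\pi'(1)1}\cdots w_{\pi'(n)n}
<
(\theta_{0}\cdots\theta_{n-1})^{-1}\widehat{x}_{1}\cdots\widehat{x}_{n}
=
w_{\pi(1)1}\cdots w_{\pi(n)n}.
\end{equation*}
So $\pi$ is the unique maximizer in rule (a). In particular, the flag is proper, because exchanging two equal vertices would give a second maximizer.

Now fix $(r,i)\in E$ and put $l=\pi(i)$. Lemma~\ref{L-lift}(iii), applied to $\bm{v}_{l}$, gives an index $h$ with $a_{rh}=\zero$ and $c_{ri}w_{li}\leq c_{rh}w_{lh}$. Consequently,
\begin{equation*}
c_{ri}\widehat{x}_{i}
=
\theta_{l}c_{ri}w_{li}
\leq
\theta_{l}c_{rh}w_{lh}
\leq
c_{rh}\widehat{x}_{h}.
\end{equation*}
The first component on the left is $0$. Hence the first component of $c_{rh}$ is not $-1$, which means that $b_{rh}\ne\zero$. The index $h$ therefore competes in rule (b), and the index $j$ chosen by this rule satisfies
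\begin{equation*}
c_{ri}\widehat{x}_{i}
\leq
\theta_{l}c_{rh}w_{lh}
\leq
\theta_{l}c_{rj}w_{lj}
\leq
c_{rj}\widehat{x}_{j}.
\end{equation*}
Both ends have first component $0$. Comparing their second components gives $a_{ri}x_{i}\leq b_{rj}x_{j}$, as required.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{T-main}]
For each bound in \eqref{I-bound}, it suffices to find a set of selectors within that bound such that every regular solution is served by one of them. Indeed, by Lemmas~\ref{L-star} and~\ref{L-serve}, we can then discard the selectors with $\Tr(\bm{G}^{-}\widetilde{\bm{A}})>\one$, and the rest give the stated parametrization.

For the first bound, take the selectors of all proper flags, or the empty set if $P$ is empty, and apply Lemmas~\ref{L-flags} and~\ref{L-key}.

For the second bound, given a regular vector $\bm{x}$, let $\sigma_{\bm{x}}(r)$ be the least index $j$ that maximizes $b_{rj}x_{j}$. If $\bm{x}$ is a solution, it is served by the selector that keeps column $\sigma_{\bm{x}}(r)$ in every row $(r,i)$. It remains to count the maps $\sigma_{\bm{x}}$.

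Suppose that $\sigma_{\bm{x}}(r)=j\ne h=\sigma_{\bm{y}}(r)$. Then $b_{rj}x_{j}\geq b_{rh}x_{h}$ and $b_{rh}y_{h}\geq b_{rj}y_{j}$, and the choice of the least index makes one of these inequalities strict. Hence $z_{h}>z_{j}$, where $z_{i}=y_{i}x_{i}^{-1}$. So if $\sigma_{\bm{x}}\ne\sigma_{\bm{y}}$, then
\begin{equation*}
z_{\sigma_{\bm{y}}(1)}\cdots z_{\sigma_{\bm{y}}(m)}
>
z_{\sigma_{\bm{x}}(1)}\cdots z_{\sigma_{\bm{x}}(m)},
\end{equation*}
and the two maps have different multisets of values. There are $\binom{m+n-1}{m}$ multisets of $m$ elements from $\{1,\ldots,n\}$.
\end{proof}

An equation is a pair of opposite inequalities, so the reductions of Section~\ref{S-problem} and Theorem~\ref{T-main} give the following.

\begin{corollary}
For any $\bm{A},\bm{B}\in\mathbb{X}^{m\times n}$, the regular solutions of $\bm{A}\bm{x}=\bm{B}\bm{x}$ form a union of at most $(n-1)!\binom{2m+k+1}{k}$ star sets.
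\end{corollary}

\section{Optimality of solution}
\label{S-lower}

The integer powers of an element greater than $\one$, together with $\zero$, form a copy of the integer $(\max,+)$-semifield in $\mathbb{X}$. The coefficients and test vectors in this section lie in that copy, and we write them in conventional notation. The statements hold over every $\mathbb{X}$.

\subsection{Arbitrary families of Kleene stars}

Let $\kappa(m,n)$ be the least number such that, for all refined row-regular $m\times n$ matrices, the regular solutions of \eqref{I-main} form a union of at most $\kappa(m,n)$ star sets. The matrices $\bm{H}$ of these sets are arbitrary and need not come from sparsification. The first construction below is the standard product of staircases.

\begin{theorem}
\label{T-lower}
The following bounds hold:
\begin{equation*}
\kappa(m,n)\geq(\lfloor m/k\rfloor+1)^{k}
\quad\text{if $n\geq3$},
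\qquad
\kappa(m,n)\geq\binom{n-1}{m}
\quad\text{if $n>m$}.
\end{equation*}
Over $\mathbb{R}_{\max,+}$, they remain valid if arbitrary convex subsets of $\mathbb{R}^{n}$ are allowed in place of star sets.
\end{theorem}
\begin{proof}
In each case, we exhibit the stated number of solutions, no two of which lie in a common star set or convex set consisting of solutions.

For the first bound, put $s=\lfloor m/k\rfloor$. We may assume that $s\geq1$. Name $2k+1$ of the unknowns $z,x_{1},y_{1},\ldots,x_{k},y_{k}$, and consider the system
\begin{equation}
z\leq\max\{x_{i}+p-1,\ y_{i}+s-p\},
\qquad
i=1,\ldots,k,
\quad
p=1,\ldots,s.
\label{I-stair}
\end{equation}
Repeat a row if necessary to have $m$ rows. For $u_{1},\ldots,u_{k}\in\{0,\ldots,s\}$, take the test vector with $z=0$, $x_{i}=-u_{i}$ and $y_{i}=u_{i}-s$, and with the remaining unknown, if any, equal to $0$. Row $(i,p)$ becomes $0\leq\max\{p-1-u_{i},u_{i}-p\}$, which holds since $u_{i}$ is an integer.

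Let two test vectors have $u_{i}<u_{i}'$. Their minimum has $z=0$, $x_{i}=-u_{i}'$ and $y_{i}=u_{i}-s$, and violates row $(i,u_{i}')$. The segment between them contains a vector of the same form whose parameter lies strictly between $u_{i}'-1$ and $u_{i}'$, and this vector violates the same row.

For the second bound, name the unknowns $z_{1},\ldots,z_{m},x_{1},\ldots,x_{n-m}$, and consider
\begin{equation*}
z_{r}\leq\max_{1\leq j\leq n-m}(2rj+x_{j}),
\qquad
r=1,\ldots,m.
\end{equation*}
There are $\binom{n-1}{m}$ sequences $1\leq j_{1}\leq\cdots\leq j_{m}\leq n-m$. For each of them, let $\rho_{j}$ be the number of indices $r$ with $j_{r}\leq j$, and put $x_{1}=0$ and $x_{j+1}=x_{j}-2\rho_{j}-1$. In row $r$, term $j+1$ minus term $j$ equals $2(r-\rho_{j})-1$, which is positive for $j<j_{r}$ and negative for $j\geq j_{r}$. So the maximum is attained only at $j_{r}$. Setting $z_{r}$ equal to this maximum completes a test solution.

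Let two sequences differ at position $r$. Each difference $2rj+x_{j}-z_{r}$ is nonpositive at both test vectors and negative at one of them at least. Hence their midpoint violates row $r$. So does their minimum, once each vector is tropically scaled to have $z_{r}=0$.
\end{proof}

\begin{corollary}
\label{C-order}
For each fixed $n\geq3$, we have $\kappa(m,n)=\Theta(m^{\lfloor(n-1)/2\rfloor})$, and $\kappa(m,3)=m+1$. If $m^{2}/n\to0$, then $\kappa(m,n)=(1+o(1))n^{m}/m!$.
\end{corollary}
\begin{proof}
The asymptotic statements follow by comparing Theorems~\ref{T-main} and~\ref{T-lower}. For $n=3$, a nonempty $P$ is a polygon with at most $m+3$ edges. Its proper flags correspond to the edges that do not contain $\bm{v}(\emptyset)$, so there are at most $m+1$ of them. Lemma~\ref{L-key} then matches the lower bound.
\end{proof}

\subsection{Sparsification without splitting}

We now show that the order $m^{k}$ cannot be reached by pruning the family of Theorem~\ref{T-Kri}. In general, it also cannot be reached by enlarging its members to the sets $K(\bm{G}^{-}\bm{A})$, which are those used for $m=2$ in \cite{SW11}. In this subsection, $\bm{G}$ is obtained by keeping one nonzero entry in each row of $\bm{B}$ itself.

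\begin{theorem}
\label{T-rows}
Let $s\geq1$. There are refined row-regular matrices for which covering all regular solutions of \eqref{I-main} requires
\begin{enumerate}[(i)]
\item
at least $(s+1)^{n-1}$ sets $K(\bm{G}^{-}(\bm{A}\oplus\bm{B}))$, if $n\geq3$ and $m=(n-1)s$;
\item
at least $(s+1)^{2q-1}$ sets $K(\bm{G}^{-}\bm{A})$, if $n=3q$ and $m=(2q-1)s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For each $j\geq2$, choose an index $h(j)\notin\{1,j\}$, and consider
\begin{equation*}
x_{h(j)}-2s\leq\max\{x_{1}+2p-1,\ x_{j}\},
\qquad
j=2,\ldots,n,
\quad
p=1,\ldots,s.
\end{equation*}
All vectors with $x_{1}=0$ and $x_{2},\ldots,x_{n}\in\{0,2,\ldots,2s\}$ are solutions. By \eqref{E-res}, a vector in $K(\bm{G}^{-}(\bm{A}\oplus\bm{B}))$ satisfies $\bm{B}\bm{x}\leq\bm{G}\bm{x}$, so $\bm{G}$ must keep a largest term in every row. If two test vectors have $x_{j}<x_{j}'$, then in row $(j,x_{j}'/2)$ the first term is strictly larger for one vector, and the second for the other. Hence they need different matrices $\bm{G}$.

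(ii) Name the unknowns $z_{i},x_{i},y_{i}$ for $i=1,\ldots,q$. For each $i$, take the $s$ rows of \eqref{I-stair} with $z_{i}$ in place of $z$. With $\tau_{p}=(2p-1)(s+1)$, add the rows
\begin{equation*}
\max\{z_{1}+\tau_{p},\ z_{i}\}
\leq
\max\{x_{1}+s+\tau_{p},\ x_{i}+s\},
\qquad
i=2,\ldots,q,
\quad
p=1,\ldots,s.
\end{equation*}
For $u_{1},\ldots,u_{q},w_{2},\ldots,w_{q}\in\{0,\ldots,s\}$ and $w_{1}=0$, take the test vector
\begin{equation*}
z_{i}=2(s+1)w_{i},
\qquad
x_{i}=z_{i}-u_{i},
\qquad
y_{i}=z_{i}+u_{i}-s.
\end{equation*}

In every row, exactly one term on the right is at least the left-hand side. In a row $(i,p)$ of the first kind, it is the first term if $u_{i}<p$ and the second otherwise. In a row $(i,p)$ of the second kind, it is the first term if $w_{i}<p$ and the second otherwise. The latter holds because $z_{j}\leq x_{j}+s\leq z_{j}+s$ for all $j$, whereas $|z_{i}-\tau_{p}|\geq s+1$. Thus each test vector satisfies $\bm{A}\bm{x}\leq\bm{G}\bm{x}$ for exactly one $\bm{G}$, and this matrix determines all $2q-1$ parameters.
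\end{proof}

Note that $2q-1>\lfloor(3q-1)/2\rfloor$ for all $q\geq2$. For $n=6$, for instance, the worst case requires $\Omega(m^{5})$ sets from Theorem~\ref{T-Kri} or $\Omega(m^{3})$ enlarged sets, whereas Theorem~\ref{T-main} always uses $O(m^{2})$.

\section{Computational implementation}
\label{S-comp}

The field $\mathbb{F}$ is needed only in the proofs. The family can be computed by multiplications, inversions and comparisons in $\mathbb{X}$, and operations on integers of $O(n\log(m+n))$ bits. We count each of these as one operation.

\begin{theorem}
Let $n\geq3$ and $D=(n-1)!\binom{m+k+1}{k}$. A set of at most $D$ selectors that gives all regular solutions as in Theorem~\ref{T-main} can be found, together with the Kleene stars, in $O(mn^{3}D)$ operations.
\end{theorem}
\begin{proof}
\textit{Evaluation of determinants.}
By the proof of Lemma~\ref{L-lift}(i), the determinant of $n$ rows of $\bm{N}$ has a unique leading term. As in \cite{ABGJ15}, its sign and degree are obtained from an optimal assignment in a submatrix of $(c_{rj})$, which the Hungarian method finds in $O(n^{3})$ operations. Let $\bm{v}$ be a vertex with basis $J$, and choose $j\in\{1,\ldots,n\}\setminus J$. Then $v_{j}>0$ and
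\begin{equation*}
\frac{\bm{N}_{q}\bm{v}}{v_{j}}
=
\frac{\det(\bm{N}_{J};\bm{N}_{q})}{\det(\bm{N}_{J};\bm{N}_{j})},
\end{equation*}
where $(\bm{N}_{J};\bm{N}_{q})$ consists of the rows indexed by $J$ followed by row $q$. For $q>n$, this gives the sign of $\bm{N}_{q}\bm{v}$. For $q\leq n$, it gives the entries of $\deg\bm{v}$ up to a common nonzero factor, which does not affect rules (a) and (b).

\textit{Generation of bases.}
Start from the simplex defined by the first $n$ rows of $\bm{N}$, and add the other rows one at a time. Every intermediate polytope is empty or simple, with at most $V=2\binom{m+k+1}{k}$ vertices. When row $q$ is added, compute the sign of $\bm{N}_{q}\bm{v}$ at all current vertices. It is nonzero by Lemma~\ref{L-lift}(i). Retain the bases with positive sign. For each edge whose ends have bases $J$ and $J'$ with opposite signs, add the basis $(J\cap J')\cup\{q\}$. The edges are found by radix sorting the $(n-2)$-element subsets of the bases. Since $V\geq m$, all $m$ steps take $O(mn^{3}V)$ operations.

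\textit{Derivation of generating matrices.}
One more radix sort, applied to all subsets of the final bases, gives the vertices $\bm{v}(I)$. This sort and the computation of the degrees of all vertices take $O(n^{3}D)$ operations. There are at most $2D$ flags to inspect. For each proper flag, rule (a) takes $O(n^{3})$ operations and rule (b) takes $O(mn^{2})$. The Floyd--Warshall algorithm then tests whether $\Tr(\bm{G}^{-}\widetilde{\bm{A}})\leq\one$ and, if so, finds the Kleene star in $O(n^{3})$ operations.
\end{proof}

For fixed $n$, the cost is $O(m^{k+1})$. Each selector has at least $m$ rows, so by Theorem~\ref{T-lower} this is also the worst-case order of the length of the list of selectors.

\section{Numerical examples}
\label{S-ex}

The following examples over $\mathbb{R}_{\max,+}$, with $\zero=-\infty$, are simple enough for the selectors to be chosen by inspection.

\begin{example}
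Consider inequality \eqref{I-main} with
\begin{equation*}
\bm{A}
=
\begin{pmatrix}
\zero&0&\zero\\
\zero&0&\zero\\
\zero&\zero&0\\
\zero&\zero&0
\end{pmatrix},
\qquad
\bm{B}
=
\begin{pmatrix}
2&\zero&3\\
3&\zero&2\\
2&3&\zero\\
3&2&\zero
\end{pmatrix}.
\end{equation*}
The nine vectors with $x_{1}=0$ and $x_{2},x_{3}\in\{-2,0,2\}$ are solutions. At each of them, every row of $\bm{B}\bm{x}$ has a unique largest term, and the nine patterns of these terms are distinct. Hence Theorem~\ref{T-Kri} needs at least nine sets. Corollary~\ref{C-order} guarantees that five star sets suffice.

In fact, four are enough. The selectors that keep, row by row, the columns $(1,1,1,1)$, $(3,3,2,2)$, $(3,1,1,1)$ and $(1,1,2,1)$ give the Kleene stars
\begin{equation*}
\begin{pmatrix}
0&-2&-2\\
\zero&0&\zero\\
\zero&\zero&0
\end{pmatrix},
\quad
\begin{pmatrix}
0&\zero&\zero\\
\zero&0&-2\\
\zero&-2&0
\end{pmatrix},
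\quad
\begin{pmatrix}
0&-3&-2\\
\zero&0&\zero\\
\zero&-3&0
\end{pmatrix},
\quad
\begin{pmatrix}
0&-2&-3\\
\zero&0&-3\\
\zero&\zero&0
\end{pmatrix}.
\end{equation*}
To check completeness, take a solution outside the first two sets and suppose that $x_{2}\geq x_{3}$. Then $x_{2}>x_{1}+2$ and $x_{2}>x_{3}+2$. The first two rows force $x_{2}\leq x_{3}+3$ and $x_{2}\leq x_{1}+3$. Hence $x_{3}<x_{1}+1$, and the solution lies in the third set. The case $x_{3}\geq x_{2}$ leads to the fourth set.
\end{example}

\begin{example}
To see the effect of splitting, consider the system
\begin{gather*}
x_{1}\leq x_{3},
\qquad
x_{2}\leq x_{4},
\\
\max\{x_{1}+2p-1,\ x_{2}\}\leq\max\{x_{3}+2p-1,\ x_{4}\},
\qquad
p=1,\ldots,s.
\end{gather*}
The solutions $(0,2u,0,2u)^{T}$ with $u=0,\ldots,s$ require $s+1$ different sparsifications of $\bm{B}$. After splitting, we can dominate every term in $x_{1}$ by the term in $x_{3}$, and every term in $x_{2}$ by the term in $x_{4}$. This single selector gives the complete solution
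\begin{equation*}
x_{1}=u_{1},
\qquad
x_{2}=u_{2},
\qquad
x_{3}=\max\{u_{1},u_{3}\},
\qquad
x_{4}=\max\{u_{2},u_{4}\},
\qquad
\bm{u}\in\mathbb{R}^{4}.
\end{equation*}
\end{example}

\section{Conclusion}

We have shown that, for fixed $n\geq3$, the worst-case number of Kleene stars in a complete solution of a two-sided inequality is $\Theta(m^{\lfloor(n-1)/2\rfloor})$. This order is attained by sparsifying $\bm{B}$ separately for each term of the left-hand side. Its exponent is at most half of the best one available from the family of \cite{Kri20}. For fixed $m$, the number is asymptotically $n^{m}/m!$.

Two questions remain open. First, the ratio of our upper and lower bounds is at most $(n-1)!(2\mathrm{e})^{k}$, which is independent of $m$ but grows quickly with $n$. When $m$ and $n$ are large and comparable, the cell count is the smaller bound in \eqref{I-bound}, and we do not know whether $(n-1)!$ can be replaced by $2^{O(n)}$. Second, Theorem~\ref{T-rows}(ii) gives only a lower bound for the sets $K(\bm{G}^{-}\bm{A})$ obtained without splitting, and we have not determined their exact exponent.

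\end{document}
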